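# Finite VC Dimension implies Strongly Replicable Learning, with a Sharp Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diakonikolas, Gao, Kane, Liu and Ye call an algorithm strongly replicable if it tends to give the same output on two random halves of any pool of samples. We ask how much strong replicability is attainable in PAC learning, where ordinary replicability already fails for thresholds. We show that, at every accuracy, every class of VC dimension $d$ has a proper agnostic learner whose two runs return the identical hypothesis with probability arbitrarily close to $1/(2^{d+1}-1)$. This constant is optimal for every $d$. When the pool is $K$ times the size of the sample, the optimal constant is $1/(2K^d-1)$. The key step shows that the two runs need only $d$ examples in common. We also obtain the exact optimum for halfspaces, boxes and unions of intervals.

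## 1 Introduction

In PAC learning, an algorithm receives labeled examples from an unknown distribution $D$ and must predict almost as well as the best member of a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. Throughout, the domain $\mathcal X$ is countable. Write $\mathrm{err}_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$ and $\mathrm{opt}_D=\inf_{h\in\mathcal H}\mathrm{err}_D(h)$.

**Definition 1.1 ($(\varepsilon,\delta)$-learner).** *An algorithm is an $(\varepsilon,\delta)$-learner for $\mathcal H$ if, given $m$ independent examples from any $D$, it returns $h$ with $\mathrm{err}_D(h)\le \mathrm{opt}_D+\varepsilon$ with probability at least $1-\delta$. It is proper if its outputs lie in $\mathcal H$. A realizable learner need only succeed when the labels are given by some $f\in\mathcal H$.*

Learners exist exactly when $\mathcal H$ has finite VC dimension [4]. Replicability [19] asks in addition that two runs with a shared seed and fresh samples usually return the same hypothesis. This is far more restrictive. It requires finite Littlestone dimension, and so excludes even thresholds on a line [1, 6].

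In their study of high probability distribution testing, Diakonikolas, Gao, Kane, Liu and Ye [10] introduced *strong* replicability, where the two runs receive independent random halves of a worst-case pool. Their testers reach any disagreement probability $\rho>0$ by taking more samples. A learner for thresholds cannot do this, because strong $\rho$-replicability implies ordinary $2\rho$-replicability.

That implication says nothing when $\rho\ge1/2$. Moreover, two random halves of a pool overlap, although neither run knows where. This leads to our question:

*With unlimited samples, how strongly replicable can an accurate learner be?*

An obvious approach is to train on a subsample chosen by a shared hash function. The subsample must grow as $\varepsilon\to0$, and the chance that both runs choose the same one then vanishes. We show that this loss can be avoided for every VC class, and we find the optimal parameter as a function of the dimension.

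### 1.1 Our Contributions

We extend the definition of [10] to arbitrary outputs and pool sizes. Their notion is the case $K=2$.

**Definition 1.2 (Strong $(\rho,K)$-replicability).** *Let $K>1$. An algorithm $\mathcal A$ on bags of $m$ examples is strongly $(\rho,K)$-replicable if every bag $T$ of $\lceil Km\rceil$ examples satisfies*
$$\Pr_{r,S,S'}[\mathcal A(S;r)\ne\mathcal A(S';r)]<\rho,$$
*where $S,S'$ are independent uniform size-$m$ subbags of $T$ and $r$ is the shared seed. Let $\rho_K^*(\mathcal H)$ be the infimum of those $\rho$ for which $\mathcal H$ has such an $(\varepsilon,\delta)$-learner for all $\varepsilon,\delta>0$.*

Our bounds are expressed through
$$\varphi_K(k):=1-\frac1{2K^k-1}.$$
For $K=2$ its values are $0,\ 2/3,\ 6/7,\ 14/15,\dots$. Let $\Pi_{\mathcal H}(n)$ be the largest number of labelings that $\mathcal H$ induces on $n$ points.

**Theorem 1.3.** *Let $\mathcal H$ have VC dimension $d$. For all $K>1$ and $\varepsilon,\delta,\eta\in(0,1)$, there is a proper $(\varepsilon,\delta)$-learner for $\mathcal H$ that is strongly $(\varphi_K(d)+\eta,K)$-replicable. For fixed $d$ and $K$, its sample size is polynomial in $1/\varepsilon$, $1/\delta$ and $1/\eta$.*

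*If $\Pi_{\mathcal H}(n)=o(n^{k+1})$ for an integer $k$, such a learner exists, with some finite sample size, with $\varphi_K(k)$ in place of $\varphi_K(d)$.*

Note that $\varphi_K(d)\le 2d(1-1/K)$. Thus two analysts may each discard a random $\rho/(3d)$ fraction of a large data set and still obtain the identical classifier with probability $1-\rho$. This fraction does not depend on the accuracy.

The bound cannot be improved. Say that $\mathcal H$ *contains $k$ independent thresholds* if, for every $n$, there are points $x_{i,j}$ ($i\in[k]$, $j\in[n]$) such that each $a\in\{0,\dots,n\}^k$ has an $h\in\mathcal H$ with $h(x_{i,j})=\mathbf 1[j>a_i]$.

**Theorem 1.4.** *If a VC class $\mathcal H$ contains $k$ independent thresholds, then $\rho^*_K(\mathcal H)\ge\varphi_K(k)$. This holds even for improper, realizable learners.*

The product of $d$ threshold classes on disjoint domains has VC dimension $d$, so Theorem 1.3 is optimal for every $d$ and $K$. The two theorems also match for several standard classes.

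**Table 1:** Exact optimal parameters, verified in Section A.

| Class | VC dimension | $\rho_K^*$ | Best agreement for $K=2$ |
|---|---|---|---|
| Thresholds on $\mathbb Q$ | $1$ | $\varphi_K(1)$ | $1/3$ |
| Unions of $s$ intervals | $2s$ | $\varphi_K(2s)$ | $1/(2^{2s+1}-1)$ |
| Axis-parallel boxes in $\mathbb Q^s$ | $2s$ | $\varphi_K(2s)$ | $1/(2^{2s+1}-1)$ |
| Halfspaces in $\mathbb Q^s$ | $s+1$ | $\varphi_K(s)$ | $1/(2^{s+1}-1)$ |

### 1.2 Related Work

**Replicability with shared data.** The closest model is the semi-replicability of Hopkins, Impagliazzo and Ye [17], in which both runs receive a designated common sample. They show that $\widetilde O(d/\varepsilon)$ shared examples suffice, and that some classes need nearly that many. In our model the shared examples are not designated, and only $d$ of them, selected from many, affect the outcome. Related set-ups include the supersample of Steinke and Zakynthinou [20] and average sensitivity [22].

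**Sample compression.** A compression scheme of size $s$ can be fed into our Lemma 3.2, by listing all reconstructions from $s$ points, to give the parameter $\varphi_K(s)$. The best general schemes we know of have size about $d^2$ [8, 18]. Proper schemes of size $2^{O(d)}$ exist [9], and exponential size is necessary [23]. The conjectured linear bound for stable schemes is false [13]. Theorem 1.3 obtains the exponent $d$ with a proper learner. It can do so because the remaining examples may be used in any way that survives resampling.

**Techniques.** Lemma 3.2 extends the passage from global stability [7] to replicability through correlated sampling [11]. The ratio defining $\varphi_K$ is a Jaccard similarity [5], whose optimality for general correlated sampling is studied in [3]. Theorem 1.4 builds on the Ramsey method of [1], and independent thresholds are akin to the op-dimension of model theory [12]. Selecting hypotheses by a fixed well-ordering appears in [20]. Our main new step is Lemma 4.2.

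**Outline.** Section 2 collects standard tools. Section 3 reduces the problem to a weak notion of agreement, and Section 4 proves Theorem 1.3. Section A proves Theorem 1.4. Section B contains the proofs omitted from Section 3.

## 2 Preliminaries

A bag is a finite multiset. We identify a bag with its empirical distribution, and subbags are chosen by position. We put $\theta=1/K$, so that $1-\varphi_K(k)=\theta^k/(2-\theta^k)$. For a distribution $\mathbf p$ on $\mathcal X$, let $\mathrm{dist}_{\mathbf p}(g,h)=\Pr_{x\sim\mathbf p}[g(x)\ne h(x)]$. For a tuple $Z$, let $\mathcal G|_Z$ be the set of patterns that a class $\mathcal G$ induces on $Z$. We assume $d\ge1$, since the case $d=0$ is trivial.

**Fact 1.** *Let $\mathcal H$ have VC dimension $d$.*

*(a) (Sauer–Shelah) $\Pi_{\mathcal H}(n)\le(n+1)^d$.*

*(b) ([15]) For $\mathcal G\subseteq\mathcal H$, the set $\mathcal G|_Z$ spans at most $d\,\big|\mathcal G|_Z\big|$ edges of the Boolean cube.*

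*(c) ([2, 14]) For every discrete distribution $\nu$ on $\mathcal H$ and every $n$, the domain can be partitioned into at most $R(d,n)=O(n)^{2^{d+1}}$ cells so that $\nu\{h:h(x)\ne h(y)\}\le1/n$ whenever $x,y$ share a cell.*

*(d) ([21]) Given $m$ independent samples, the expected supremum over $\mathcal H$ of the deviation of empirical from true error is $O(\sqrt{d/m})$. The same holds for pairwise distances. By Hoeffding's convexity argument [16], these bounds also hold for sampling without replacement.*

Part (c) is the packing bound applied to the dual class, whose VC dimension is below $2^{d+1}$.

**Fact 2 (Correlated sampling; see [3, 5]).** *There is a seeded rule that, given nonnegative weights $w$ of finite positive sum on a countable set, outputs $y$ with probability proportional to $w(y)$. Its outputs on $w$ and $w'$ agree with probability at least $\sum_y\min(w(y),w'(y))\big/\sum_y\max(w(y),w'(y))$.*

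For example, take a unit-rate Poisson process of triples $(y,z,\tau)$ with $z,\tau\ge0$. Among the triples with $z<w(y)$, output the $y$ of the one with least $\tau$.

## 3 Equivalence of Strong Replicability and Anchoring

It is convenient to work with a much weaker requirement. Two runs share exactly $k$ unlabeled points, called anchors. Each outputs a list, and the lists need a common accurate hypothesis only with some fixed positive probability.

**Definition 3.1 (Anchoring).** *Let $L(U,V;r)$ map $U\in\mathcal X^k$, $V\in\mathcal X^t$ and a seed $r$ to a set of at most $\ell$ hypotheses. It is a $k$-anchored rule of accuracy $\alpha$ if there is $c>0$ such that, for every $\mathbf p$ and every $f\in\mathcal H$,*
$$\Pr\big[\exists h\in L(U,V;r)\cap L(U,V';r):\ \mathrm{dist}_{\mathbf p}(h,f)\le\alpha\big]\ge c,\tag{1}$$
*where the entries of $U,V,V'$ are independent draws from $\mathbf p$. The class $\mathcal H$ is $k$-anchored if it has such a rule for every $\alpha>0$. The parameters $t,\ell,c$ may depend on $\alpha$.*

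**Lemma 3.2.** *Suppose a class of VC dimension $d$ has a $k$-anchored rule of accuracy $\varepsilon/8$. Then it has a strongly $(\varphi_K(k)+\eta,K)$-replicable $(\varepsilon,\delta)$-learner, which is proper if the lists lie in $\mathcal H$. For fixed $d,k,K$, the sample size is polynomial in $t,\ell,1/c,1/\varepsilon,1/\delta,1/\eta$.*

**Lemma 3.3.** *If $k\ge1$ and a VC class $\mathcal H$ is not $(k-1)$-anchored, then $\rho_K^*(\mathcal H)\ge\varphi_K(k)$. This holds even for improper, realizable learners.*

Both proofs are in Section B. Together they give $\rho^*_K(\mathcal H)=\varphi_K(\kappa)$, where $\kappa$ is the least number of anchors for $\mathcal H$. It remains to bound this number.

## 4 Proof of the Main Theorem

Choose a countable $\mathcal H_0\subseteq\mathcal H$ with the same patterns as $\mathcal H$ on every finite set, and fix an enumeration of it. For every $\mathbf p$, the class $\mathcal H_0$ is dense in $\mathcal H$ under $\mathrm{dist}_{\mathbf p}$. For $\mathcal G\subseteq\mathcal H_0$, call $h\in\mathcal G$ a *$\gamma$-local minimum* of $\mathcal G$ under $\mathbf p$ if no earlier member of $\mathcal G$ is within distance $\gamma$ of $h$.

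Independent samples can find the same local minimum, so an accurate local minimum would require no anchors. If there is none, we pass to the subclass
$$\mathcal G[x]=\{h\in\mathcal G: h\text{ is not constant on }x\},\qquad x\in\mathcal X^3 .$$
A suitable triple $x$ lowers the growth exponent of the class by one. It costs only one anchor, because a non-constant labeling of three points has a single minority point.

**Algorithm 1** ANCHOREDLIST

**Input:** anchors $U=(u_1,\dots,u_k)$, and $V=(v_1,\dots,v_k,Y)$, where $Y$ is a tuple of points.
**Parameter:** a radius $\gamma$.

1. For $s=0,\dots,k$, let $\mathcal C_s=\{h\in\mathcal H_0: h(u_j)\ne h(v_j)\text{ for all }j\le s\}$.
2. **Return** all $(\gamma/2)$-local minima of $\mathcal C_0,\dots,\mathcal C_k$ under the empirical distribution of $Y$.

Distinct local minima of one class have distinct patterns on $Y$. The list therefore has at most $(k+1)\Pi_{\mathcal H}(|Y|)$ entries.

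**Proposition 4.1.** *Let $\alpha\in(0,1)$ and $\beta=\alpha/(2k+2)$. Suppose that $n\ge2d$ satisfies*
$$\Pi_{\mathcal H}(n)\Big(\frac{14d}{\beta n}\Big)^{k+1}<1.\tag{2}$$
*Put $R=R(d,n)$ and $\gamma=\beta/(12R)$. With $|Y|=O(d/\gamma^2)$, Algorithm 1 is a $k$-anchored rule of accuracy $\alpha$, with $c=\frac14(\gamma^3/3)^k$.*

*Proof of Proposition 4.1.* Fix $\mathbf p$ and $f$. Distances and local minima refer to $\mathbf p$ unless stated otherwise. We measure a subclass by its expected number of patterns,
$$\Phi(\mathcal G)=\mathbb E_{Z\sim\mathbf p^{\otimes n}}\big|\mathcal G|_Z\big| .$$
Every nonempty $\mathcal G$ has $1\le\Phi(\mathcal G)\le\Pi_{\mathcal H}(n)$.

**Lemma 4.2.** *For every $\mathcal G\subseteq\mathcal H_0$ and $g\in\mathcal G$, at least one of the following holds.*

*(i) $\mathcal G$ has a $\gamma$-local minimum within distance $\beta$ of $g$.*

*(ii) With probability at least $\gamma^3$ over $x\sim\mathbf p^{\otimes3}$, the class $\mathcal G[x]$ has a member within distance $2\beta$ of $g$, and $\Phi(\mathcal G[x])\le\frac{14d}{\beta n}\Phi(\mathcal G)$.*

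*Proof of Lemma 4.2.* Start from $g_0=g$. While possible, move to an earlier member of $\mathcal G$ within distance $\gamma$ of the current one. This walk ends at a local minimum. If (i) fails, there is a first index $j$ with $\mathrm{dist}_{\mathbf p}(g,g_j)>\beta$. All of $g_0,\dots,g_j$ are within $\beta+\gamma\le2\beta$ of $g$. The set $\Delta=\{y:g(y)\ne g_j(y)\}$ has mass greater than $\beta$.

**Step 1: discard ambiguous points.** Write $\Phi=\Phi(\mathcal G)$. Call a pattern in $\mathcal G|_Z$ *ambiguous at $y$* if members of $\mathcal G$ with that pattern take both values at $y$. Let $A(y)$ be the expected number of such patterns, and let $\bar A=\mathbb E_{y\sim\mathbf p}A(y)$.

The set $\mathcal G|_{(Z,y)}$ has expected size $\Phi+\bar A$. Its cube edges in the last direction correspond to the ambiguous patterns. By symmetry of the $n+1$ coordinates and Fact 1(b),
$$\bar A\le\frac d{n+1}(\Phi+\bar A),\qquad\text{so}\qquad \bar A\le\frac{2d\Phi}n .$$
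By Markov's inequality, the set $\Delta'=\{y\in\Delta:A(y)\le4d\Phi/(\beta n)\}$ has mass at least $\beta/2$.

**Step 2: find points that behave alike.** For each $Z$, represent each pattern of $\mathcal G|_Z$ by the earliest hypothesis that realizes it. Define
$$\nu(h)=\Pr_Z[h\text{ is a representative}]\,/\,\Phi .$$
This is a probability distribution on $\mathcal G$. Partition $\mathcal X$ as in Fact 1(c), and split each cell according to the value of $g$. One of these at most $2R$ parts meets $\Delta'$ in a set $E$ of mass at least $\beta/(4R)=3\gamma$.

Let $x=(x_1,x_2,x_3)\in E^3$, and consider a pattern of $\mathcal G[x]|_Z$. Either it is ambiguous at some $x_i$, or all members of $\mathcal G$ with this pattern agree on $x$. In the second case, its representative is non-constant on $x$. Since the three points share a cell, the hypotheses that are non-constant on $x$ have $\nu$-measure at most $2/n$. Hence
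$$\Phi(\mathcal G[x])\le\sum_{i=1}^3A(x_i)+\frac{2\Phi}n\le\frac{14d}{\beta n}\,\Phi .$$

**Step 3: the walk splits these points.** As $i$ runs from $0$ to $j$, the mass of $E_i=\{y\in E:g_i(y)\ne g(y)\}$ goes from $0$ to $\mathbf p(E)\ge3\gamma$, in steps of at most $\gamma$. So for some $i$, both $E_i$ and $E\setminus E_i$ have mass at least $\gamma$.

With probability at least $\gamma^3$ we have $x_1\in E_i$ and $x_2,x_3\in E\setminus E_i$. Since $g$ is constant on $E$, this gives $g_i\in\mathcal G[x]$. Together with Step 2, it proves (ii). $\square$

Now draw independent triples $x^1,\dots,x^k$, and set $\mathcal G_0=\mathcal H_0$ and $\mathcal G_s=\mathcal G_{s-1}[x^s]$. Start with a member of $\mathcal H_0$ within $\beta$ of $f$, and apply Lemma 4.2 repeatedly. Stop when (i) holds. Otherwise, the next triple succeeds in (ii) with conditional probability at least $\gamma^3$, and we continue from the hypothesis it supplies.

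After $k$ successes, (i) must hold. Indeed, by (2), one more success would produce a nonempty class with $\Phi<1$. Thus, with probability at least $\gamma^{3k}$, some $\mathcal G_s$ with $s\le k$ has a $\gamma$-local minimum $h$ satisfying
$$\mathrm{dist}_{\mathbf p}(h,f)\le\beta+2s\beta+\beta\le\alpha .$$

In each of the first $s$ triples, exactly one position carries the minority label of $h$. Rotating a triple changes neither the classes $\mathcal G_s$ nor the law of the triples, and there are $3^k$ choices of rotations. Write $x^j=(u_j,v_j,v_j')$. With probability at least $(\gamma^3/3)^k$, there are then $s$ and $h$ as above with
$$h(u_j)\ne h(v_j)=h(v_j')\qquad\text{for all }j\le s.$$

Run Algorithm 1 with anchors $u_1,\dots,u_k$, once on $(v_1,\dots,v_k,Y)$ and once on $(v'_1,\dots,v'_k,Y')$. In each run $h\in\mathcal C_s\subseteq\mathcal G_s$, so $h$ is a $\gamma$-local minimum of $\mathcal C_s$.

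By Fact 1(d), each of $Y,Y'$ independently estimates all pairwise distances to within $\gamma/2$ with probability at least $1/2$. When both do, $h$ is an empirical $(\gamma/2)$-local minimum in both runs, and so appears in both lists. $\square$

*Proof of Theorem 1.3.* Take $\alpha=\varepsilon/8$. If $\Pi_{\mathcal H}(n)=o(n^{k+1})$, then (2) holds for large $n$. Proposition 4.1 and Lemma 3.2 give the learner, which is proper because the lists lie in $\mathcal H_0$.

For $k=d$, Fact 1(a) shows that any $n>2^d(14d/\beta)^{d+1}$ satisfies (2). For fixed $d$, the quantities $n,R,1/\gamma,t,\ell,1/c$ are then polynomial in $1/\varepsilon$. The bound on the sample size follows from Lemma 3.2. $\square$

**Conclusion.** The largest value of $\rho_K^*$ over classes of VC dimension $d$ is exactly $\varphi_K(d)$, and proper learners suffice to approach it. Two questions remain open. First, our sample bound is doubly exponential in $d$, and we make no claim about running time. Second, for an individual class we only place the number of anchors between the number of independent thresholds and the growth exponent. We do not know whether it always equals the former.

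# Supplementary Material

Section A proves Theorem 1.4 and verifies Table 1. Section B proves Lemmas 3.2 and 3.3.

## A Classes with Independent Thresholds

*Proof of Theorem 1.4.* We may assume $k\ge1$. By Lemma 3.3, it suffices to rule out a $(k-1)$-anchored rule $L$ of accuracy $1/(4k)$. Suppose one exists, with parameters $t,\ell,c$, and put $q=k-1+t$. Pad every list to length $\ell$ and number its entries. Let $B$ be a large even integer, and let $M$ be much larger still.

**The hard distribution.** Take the points $x_{i,j}$ for a very large $n$. We color each $(q+2)$-subset of $[n]$ by a table. The table has one entry for each ordering $(j_1,\dots,j_{q+2})$ of the subset, each $(i_1,\dots,i_{q+2})\in[k]^{q+2}$, and each $e\in[\ell]$. With $z_s=x_{i_s,j_s}$ and $h$ the $e$-th member of $L(z_1,\dots,z_q;r)$, the entry is
$$\mathbb E_r[h(z_{q+1})h(z_{q+2})],$$
rounded down to a multiple of $1/M$.

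The number of colors does not depend on $n$, so Ramsey's theorem gives a monochromatic set of $kBM$ indices. Divide it into $k$ consecutive groups, each consisting of $B$ consecutive blocks of $M$ indices. Identify an index $j$ in group $i$ with the point $x_{i,j}$. Let $\mathbf p$ be uniform on these points. Let $f\in\mathcal H$ be $0$ on the first half of each group and $1$ on the second half.

**Listed hypotheses vary only near their inputs.** Fix an input of $q$ distinct points in the support, and an entry $h$ of its list. Consider two adjacent blocks of one group that contain no input point. By monochromaticity, the values $\mathbb E_r[h(y)h(y')]$ for distinct $y,y'$ in these blocks lie in a common interval $[v,v+1/M]$. If $\bar h$ and $\bar h'$ are the averages of $h$ on the two blocks, then
$$\mathbb E_r(\bar h-\bar h')^2\le\frac{2M+2M(M-1)(v+1/M)-2M^2v}{M^2}\le\frac4M.\tag{3}$$

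**Too few anchors.** Draw $U,V,V'$ from $\mathbf p$. Except with probability $6q^2/B$, no two of their points lie in equal or adjacent blocks. Fix such an outcome. Since $U$ has only $k-1$ points, it misses some group. Each adjacent pair of blocks in that group avoids $(U,V)$ or avoids $(U,V')$.

Let $\Sigma$ be the sum of $|\bar h-\bar h'|$ over both lists, all their entries, and all adjacent pairs of blocks in this group that avoid the list's input. By (3), $\mathbb E_r\Sigma\le4\ell B/\sqrt M$.

Suppose some $h$ lies in both lists and is within $1/(4k)$ of $f$. Its error on the group is at most $1/4$, so its averages on the two halves differ by at least $1/2$. Every adjacent difference of $h$ is counted in $\Sigma$, so $\Sigma\ge1/2$.

The probability in (1) is therefore at most $6q^2/B+8\ell B/\sqrt M$. This is below $c$ for suitable $B$ and $M$, a contradiction. $\square$

*Verification of Table 1.* For the first three rows, the upper bound is Theorem 1.3 with the VC dimension. Thresholds contain one threshold. The $2s$ endpoints of $s$ intervals can move independently within disjoint ranges. The $2s$ faces of a box containing the origin can move independently along the $2s$ half-axes.

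Halfspaces in $\mathbb Q^s$ induce $O(n^s)$ patterns on $n$ points, so Theorem 1.3 applies with $k=s$. For the lower bound, take affinely independent $y_1,\dots,y_s\in\mathbb Q^{s-1}$ and put $x_{i,j}=(y_i,j)$. Some affine function takes the value $a_i+1/2$ at each $y_i$. The halfspace above its graph labels $x_{i,j}$ by $\mathbf 1[j>a_i]$. $\square$

## B Omitted Proofs of Section 3

We first record a sampling estimate. For a function $F$ on $a$-tuples, write $F(D)$ for its mean under $D^{\otimes a}$.

**Lemma B.1.** *Let $F$ take values of norm at most $b$ in a Hilbert space. Let $S$ consist of $m$ independent draws from $D$, or let it be a uniform size-$m$ subbag of a bag $D$. Then $\mathbb E\|F(S)-F(D)\|\le6ab/\sqrt m$.*

*Proof.* We have $\mathbb E\|F(S)-F(D)\|^2=\mathbb E\langle F(Y)-F(D),F(Y')-F(D)\rangle$, where $(Y,Y')$ consists of $2a$ draws with replacement from $S$. By the birthday bound, the law of $(Y,Y')$ is within total variation distance $2\binom{2a}2/m\le4a^2/m$ of $D^{\otimes2a}$. Under the latter law the inner product has mean zero, and its absolute value is always at most $4b^2$. So the second moment is at most $32a^2b^2/m$. $\square$

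*Proof of Lemma 3.2.* Replace $L$ by the union of its lists under $\lceil(2/c)\ln(4/\delta)\rceil$ independent seeds, and let $\ell$ denote the new list size. For each $(\mathbf p,f)$, a single seed gives the event in (1) conditional probability at least $c/2$ with probability at least $c/2$. The combined seeds therefore do so with probability at least $1-\delta/4$. We omit them from the notation.

**The learner.** Let $D$ be a labeled distribution or a bag. Let $\psi_D(h)$ equal $1$ when $\mathrm{err}_D(h)-\mathrm{opt}_D\le\varepsilon/2$, equal $0$ when this excess is at least $3\varepsilon/4$, and be linear in between. Ignoring labels in the inputs of $L$, define
$$q_D(u,h)=\Pr_{V\sim D^{\otimes t}}[h\in L(u,V)],\qquad \sigma_D(u,h)=q_D(u,h)^2\,\psi_D(h),\qquad w_D(h)=\mathbb E_{u\sim D^{\otimes k}}\,\sigma_D(u,h).$$
Note that $\sum_h\sigma_D(u,h)\le\sum_hq_D(u,h)\le\ell$. Add a symbol $\bot$ of weight $\lambda=c\delta/16$, which stands for a fixed member of $\mathcal H$. On input $S$, the learner samples from $w_S$ using Fact 2. This is possible because, given the seeds, only countably many hypotheses occur in lists.

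**Accuracy.** Fix $D$ with marginal $\mathbf p$, and take $f\in\mathcal H$ of excess error at most $\varepsilon/8$. Hypotheses within $\varepsilon/8$ of $f$ have excess error at most $\varepsilon/4$. For polynomially large $m$, the following hold together with probability at least $1-3\delta/4$.

1. Given the seeds, the event in (1) has probability at least $c/2$.
2. The same event has probability at least $c/4$ when $U,V,V'$ are drawn from $S$. This follows from item 1, Lemma B.1 and Markov's inequality.
3. We have $|\mathrm{opt}_S-\mathrm{opt}_D|\le\varepsilon/8$, and $|\mathrm{err}_S(h)-\mathrm{err}_D(h)|\le\varepsilon/8$ for every $h$ in a list formed from points of $S$.

The first claim in item 3 follows from Fact 1(d). For the second, fix the at most $k+t$ positions that form a list, and apply Hoeffding's inequality to the other positions. Then take a union bound over the $\ell m^{k+t}$ choices of positions and list entry.

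On these events, every listed hypothesis within $\varepsilon/8$ of $f$ has $\psi_S=1$, so the total weight is at least $c/4$. Every hypothesis of positive weight has true excess error at most $\varepsilon$. Finally, $\bot$ is chosen with probability at most $4\lambda/c=\delta/4$.

**Replicability.** Fix the seeds of $L$ and any pool $T$ of size $N=\lceil Km\rceil$. Tuples and intersections are taken by position in $T$. For each fixed $u\in T^k$, Cauchy–Schwarz gives
$$\sum_h|\sigma_S(u,h)-\sigma_T(u,h)|\le2\sqrt\ell\,\|q_S(u,\cdot)-q_T(u,\cdot)\|_2+\sum_hq_T(u,h)^2\,|\psi_S(h)-\psi_T(h)| .$$
Apply Lemma B.1 to the indicator vector of $L(u,V)$ and to each $\mathrm{err}_S(h)$, and apply Fact 1(d) to $\mathrm{opt}_S$. The right side then has expectation at most
$$\xi=O\big(\ell\,(t+\sqrt d/\varepsilon)/\sqrt m\big).$$
Put $\tilde w_S(h)=m^{-k}\sum_{u\in S^k}\sigma_T(u,h)$. Summing over all $u\in T^k$ gives $\mathbb E\sum_h|w_S(h)-\tilde w_S(h)|\le(N/m)^k\xi$.

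Let $F(u)=\sum_h\sigma_T(u,h)\in[0,\ell]$, $\omega=F(T)$ and $I=S\cap S'$. Then
$$\sum_h\tilde w_S(h)=F(S),\qquad\sum_h\min\big(\tilde w_S(h),\tilde w_{S'}(h)\big)\ge m^{-k}\sum_{u\in I^k}F(u)=(|I|/m)^kF(I).$$
The size $|I|$ is hypergeometric, so $\mathbb E\big||I|/m-\theta\big|=O(m^{-1/2})$. Given its size, $I$ is uniform. By Lemma B.1, $F(S)$ and $(|I|/m)^kF(I)$ differ from $\omega$ and $\theta^k\omega$, respectively, by $O(k\ell/\sqrt m)$ in expectation.

Now include $\bot$ and use $\max(x,y)=x+y-\min(x,y)$. We obtain
$$\sum\min(w_S,w_{S'})\ge\lambda+\theta^k\omega-e,\qquad\sum\max(w_S,w_{S'})\le\lambda+(2-\theta^k)\omega+e,$$
for a random $e\ge0$ with $\mathbb Ee=O_{k,K}(\xi)$. By Fact 2, the two runs agree with probability at least
$$\mathbb E\,\frac{\lambda+\theta^k\omega-e}{\lambda+(2-\theta^k)\omega+e}\ge\frac{\theta^k}{2-\theta^k}-\frac{2\,\mathbb Ee}\lambda .$$
The last term is below $\eta$ for polynomially large $m$, uniformly in $T$. $\square$

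*Proof of Lemma 3.3.* Choose $\alpha$ for which no $(k-1)$-anchored rule exists. Let $\mathcal A$ be a realizable $(\varepsilon,\delta)$-learner on $m$ examples, with $\varepsilon\le\alpha$ and $\delta\le1/4$, and put $N=\lceil Km\rceil$.

Finite classes need no anchors, since the list can be the whole class. So $\mathcal H$ is infinite, and the standard bound $m=\Omega(1/\varepsilon)$ applies [4]. In particular, $m\to\infty$ as $\varepsilon\to0$.

For $U\in\mathcal X^{k-1}$ and $V\in\mathcal X^N$, let $L(U,V;r)$ list the outputs of $\mathcal A(\cdot\,;r)$ on all labelings of all size-$m$ subbags of $(U,V)$. This is not an anchored rule of accuracy $\alpha$. Hence, for any $\zeta>0$, some $(\mathbf p,f)$ makes the probability in (1) smaller than $\zeta$. Take $\zeta$ so small that $2^{2^N}\zeta^{2^{-N}}\le\delta$.

Draw $T\sim\mathbf p^{\otimes N}$ and label it by $f$. For an $m$-subset $I\subseteq[N]$, write $h_I=\mathcal A(T_I;r)$. Call a hypothesis *good* if it is within $\alpha$ of $f$.

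**Every good output depends on $k$ positions.** Fix a nonempty family $\mathcal I$ of $m$-subsets whose intersection $C$ has fewer than $k$ elements. Let $\pi$ be the probability that the outputs $h_I$, $I\in\mathcal I$, are all equal and good.

Form $T'$ by redrawing the positions outside $C$. A *hybrid* takes each position from either $T$ or $T'$. Apply Cauchy–Schwarz once for each position outside $C$, as in the usual box-norm inequality. This shows that the event holds for all hybrids simultaneously with probability at least $\pi^{2^N}$.

If two hybrids differ in one position, some $I\in\mathcal I$ omits that position, so their common outputs coincide. Passing from $T$ to $T'$ one position at a time shows that both give the same good output.

Place $T_C$ in $U$, place the rest of $T$ and $T'$ in $V$ and $V'$, and pad with fresh points. The common output lies in both lists, so $\pi^{2^N}<\zeta$.

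There are at most $2^{2^N}$ families. By a union bound, with probability at least $1-\delta$ over $(T,r)$, every good output $h$ has $k$ positions that belong to all $I$ with $h_I=h$.

**Bounding the agreement.** Fix such a pair $(T,r)$. Let $\mu_1\ge\mu_2\ge\cdots$ be the probabilities of the good outputs under a uniform $I$. Put $a=\theta^k$ and $b_j=a(1-a)^{j-1}$, and fix an integer $J$.

For $j\le J$, the sum $\mu_1+\dots+\mu_j$ is at most the probability that $I$ contains one of $j$ specified $k$-sets. As $m\to\infty$, the membership indicators of these at most $Jk$ positions converge to independent Bernoulli$(\theta)$ variables. By Harris's inequality, decreasing events under a product measure are positively correlated. Hence
$$\mu_1+\dots+\mu_j\le1-(1-a)^j+o(1)=b_1+\dots+b_j+o(1),$$
where the $o(1)$ depends only on $m,J,k,K$.

Summation by parts against the decreasing weights $\mu_j$ gives $\sum_{j\le J}\mu_j^2\le\sum_{j\le J}\mu_jb_j+o(1)$. We also have $2\mu_jb_j\le\mu_j^2+b_j^2$ and $\sum_{j>J}\mu_j^2\le1/J$. Therefore
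$$\sum_j\mu_j^2\le\sum_{j\ge1}b_j^2+\frac1J+o(1)=\frac a{2-a}+\frac1J+o(1).$$

Given $(T,r)$, the two runs agree on a good output with probability $\sum_j\mu_j^2$. Since $T_I$ is an i.i.d. sample, the first run fails to be good with probability at most $\delta$ on average. So some pool $T$ has agreement probability at most
$$\frac a{2-a}+\frac1J+2\delta+o(1).$$
Letting $\varepsilon,\delta\to0$ and then $J\to\infty$ gives $\rho_K^*(\mathcal H)\ge1-a/(2-a)=\varphi_K(k)$. $\square$
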